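\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,dsfont,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Pin}{\mathcal{F}_{\mathrm{Pin}}}
\newcommand{\Rt}{R_{\mathrm{top}}}
\newcommand{\bkm}{\chi^2_{\mathrm{BKM}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Contraction Rates for Primitive and Non-Primitive Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

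\begin{abstract}
The strong data-processing inequality (SDPI) constants of the powers of a channel measure how quickly a Markov chain forgets its input. For primitive quantum channels, Tan, Tomamichel and George bounded their exponential rate by one-step $\chi^2$ constants, with equality under detailed balance and a locality condition. We compute the rate in finite dimensions. For a primitive channel and any quantum $f$-divergence with $f$ convex and not affine near $1$, it is a power of the second largest eigenvalue modulus, with an exponent determined by $f$. For an arbitrary channel, we give a spectral formula for the input-independent rate. It covers all monotone $\chi^2$-divergences, the Hirche-Tomamichel divergences with $f\in C^2$ and $f''(1)>0$, and the Petz and Matsumoto divergences with non-affine operator convex $f$. A second formula gives the rate at a fixed full-rank reference state, under a regularity condition in the $\chi^2$ and Petz cases. If the stationary state is singular, these rates can depend on the divergence, and they do so through a single exponent in $[0,1]$.
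\end{abstract}

\section{Introduction}
Noise makes states harder to tell apart, and SDPI constants quantify this loss. For a divergence $\DD$ and a channel $\cE$, the constant $\eta_\DD(\cE,\sigma)$ is the largest fraction of $\DD(\rho\|\sigma)$ that can survive $\cE$, and $\eta_\DD(\cE)$ is its supremum over $\sigma$. The contraction rate of the Markov chain generated by $\cE$ is the exponential rate of these constants along the powers $\cE^n$.

A classical $f$-divergence has many quantum extensions $\DD_f$, so one may ask both what the rate is and whether it depends on the extension. Let $\cE$ be primitive with fixed point $\pi$, and let $f$ belong to the Pinsker class $\Pin$ and be $C^3$ near $1$. Tan, Tomamichel and George \cite[Thm.~1]{TTG} proved that
\begin{equation}\label{eq:TTG}
\lim_{n\to\infty}\eta_{\DD_f}(\cE^n,\pi)^{1/n}\le\eta_{\chi^2_g}(\cE,\pi)
\end{equation}
for every monotone $\chi^2$-divergence $\chi^2_g$. They obtained equality when $\DD_f$ is locally $\chi^2_g$ and $\cE$ satisfies $g$-detailed balance.

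In this work we determine the rate, first for primitive channels and then for all channels. Let $r$ be the spectral radius of $\cE$ on the traceless operators, that is, its second largest eigenvalue modulus.

\begin{theorem}\label{thm:prim}
Let $\cE$ be primitive and $\sigma>0$. Let $f\ge0$ be convex with $f(1)=0$, and not identically zero near $1$. Every quantum $f$-divergence satisfies
\begin{equation}
\lim_{n\to\infty}\eta_{\DD_f}(\cE^n,\sigma)^{1/n}
=\lim_{n\to\infty}\eta_{\DD_f}(\cE^n)^{1/n}=r^{\gamma_f},
\end{equation}
where $\gamma_f\in[1,\infty]$ is the order of $f$ (Definition~\ref{def:order}) and $r^\infty=0$. If $f\in\Pin$, then $\gamma_f=2$. If also $r>0$, both constants are $\Theta(n^{2\ell-2}r^{2n})$, where $\ell$ is the largest size of a Jordan block of $\cE$ with eigenvalue of modulus $r$.
\end{theorem}

Our main result removes primitivity. If $r<1$, there is a unique fixed state $\pi$, which may be singular. Let $\cH_0$ be its support, $P$ the projection onto $\cH_0$, and $Q=\one-P$. A \emph{section} is a subspace $V=W\ominus W'$, where $\cH_0\subseteq W'\subsetneq W$ are invariant under all Kraus operators of $\cE$. It is a \emph{top section} if $W$ is the whole space. With $P_V$ the projection onto $V$, let $\tau_V$ and $c_V$ be the spectral radii of
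\begin{align*}
\cT_V(Z)&=P_V\,\cE(P_VZP_V)\,P_V,\\
\cC_V(Z)&=P_V\,\cE(P_VZP)\,P,
\end{align*}
respectively. They are the decay rates of the population of $V$ and of its coherence with $\cH_0$. Put $\tau=\tau_{\cH_0^\perp}$, with $\tau=0$ if $Q=0$. For $\alpha\in[0,1]$ define
\begin{equation}\label{eq:R}
R(\alpha)=\max\Big\{r^2,\ \tau,\ \max_{V:\,\tau_V>0}\frac{c_V^2}{\tau_V^{\alpha}}\Big\},
\end{equation}
where $V$ runs over sections and an empty maximum is $0$. Define $\Rt(\alpha)$ in the same way using only top sections. If $r=1$, put $R=\Rt=1$.

\begin{theorem}\label{thm:main}
Let $\cE$ be any channel on a finite-dimensional space and let $\sigma>0$. Let $\DD$ and $\alpha$ be one of the following:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item a monotone $\chi^2$-divergence, or a Petz divergence with operator convex $f\in\Pin$, and its boundary exponent $\alpha$ (Definition~\ref{def:alpha});
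\item a Hirche-Tomamichel (HT) divergence with $f\in\Pin$, and $\alpha=0$;
\item a Matsumoto divergence with operator convex $f\in\Pin$, and $\alpha=1$.
\end{enumerate}
Then
\begin{align}
\lim_{n\to\infty}\eta_\DD(\cE^n)^{1/n}&=R(\alpha),\label{eq:main1}\\
\lim_{n\to\infty}\eta_\DD(\cE^n,\sigma)^{1/n}&=\Rt(\alpha),\label{eq:main2}
\end{align}
where for \eqref{eq:main2} in case (a) we assume that $\DD$ is regular (Definition~\ref{def:alpha}). Moreover, for any quantum $f$-divergence with $f\in\Pin$, all limit points of $\eta_{\DD_f}(\cE^n,\sigma)^{1/n}$ lie in $[\Rt(0),\Rt(1)]$.
\end{theorem}

In particular, both rates equal $\max\{r^2,\tau\}$ for the relative entropy when $r<1$. For amplitude damping they equal $\tau^{1-\alpha}$, so two extensions of the same classical divergence can have different rates. Section~\ref{sec:app} also gives a channel for which \eqref{eq:main1} and \eqref{eq:main2} differ.

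For reversible classical chains, the rate $r^2$ is due to Makur and Zheng \cite{MZ}, and a R\'enyi version appears in \cite{VEG}. The bound \eqref{eq:TTG} extends earlier bounds for Petz \cite{GZB} and HT \cite{GT} divergences. Under the hypotheses of \cite{TTG}, the upper bound $r^2$ also follows by applying \eqref{eq:TTG} to powers of $\cE$, and Theorem~\ref{thm:prim} is the elementary part of this paper. Gao and Guo \cite{GG} give finite-time relative entropy bounds without detailed balance, assuming a full-rank invariant state. One-step input-independent constants are known to depend on the choice of $\chi^2_g$ \cite{HR,IWBS}, and the relative entropy constant of amplitude damping is studied in \cite{HL}. We know of no earlier rate formula for general channels.

The difficulty in Theorem~\ref{thm:main} is that the outputs approach the boundary of the state space, where divergences are no longer comparable to a squared norm. Our main tool is a uniform bound on coherence by a power of population (Lemma~\ref{lem:key}). Its proof builds on the structure theory of matrix product states \cite{EHK,PVWC,GK}.

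Section~\ref{sec:up} proves upper bounds, Section~\ref{sec:low} matches them, and Section~\ref{sec:app} treats the HT and Matsumoto divergences. Three lemmas are proved in the appendix.

\section{Preliminaries}
The Hilbert space $\cH$ has dimension $2\le d<\infty$, and $\cE(Z)=\sum_{i\in I}K_iZK_i^*$ with $I$ finite. The channel is primitive if $r<1$ and $\pi>0$. We write $\lambda_\sigma$ for the smallest nonzero eigenvalue of a state $\sigma$, and $uv^*$ for $|u\rangle\langle v|$. Constants hidden in $\lesssim$ and $\asymp$ may depend on $\cE$, on the divergence, and on parameters or states that have been fixed. They never depend on $n$ or on the states and vectors being varied.

\begin{definition}
Let $f:(0,\infty)\to[0,\infty)$ be convex, with $f(1)=0$, and not identically zero on any neighborhood of $1$. Put $f(0)=f(0^+)$. A quantum $f$-divergence is a $[0,\infty]$-valued function of two states that does not increase under channels and equals the classical $f$-divergence on commuting states. We write $f\in\Pin$ if $f$ is $C^2$ and $f''(1)>0$. The SDPI constants of a channel $\cN$ are
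\[
\eta_\DD(\cN,\sigma)=\sup_{\rho:\,0<\DD(\rho\|\sigma)<\infty}
\frac{\DD(\cN(\rho)\|\cN(\sigma))}{\DD(\rho\|\sigma)}
\]
and $\eta_\DD(\cN)=\sup_\sigma\eta_\DD(\cN,\sigma)$, where $\sigma$ runs over all states.
\end{definition}

By Lemma~\ref{lem:two} below, $\Pin$ is the class of the same name in \cite{TTG}.

\begin{definition}\label{def:order}
For $s,t\in[0,1]$ let
\[
\phi(t)=\frac{f(1+t)+f(1-t)}2,\qquad
\Phi(s)=\sup_{0<t<1}\frac{\phi(st)}{\phi(t)}.
\]
The order of $f$ is $\gamma_f=\lim_{s\downarrow0}\log\Phi(s)/\log s$.
\end{definition}

The function $\Phi$ is nondecreasing and submultiplicative, and $0<\Phi(s)\le s$ for $s>0$. Hence the limit exists in $[1,\infty]$ by Fekete's lemma. For example, $|x-1|^\gamma$ has order $\gamma$. If $f\in\Pin$, then $\phi(t)\gtrsim t^2$ on $[0,1]$ and $\phi(t)\lesssim t^2$ on $[0,\frac12]$. Thus $\Phi(s)\asymp s^2$ for $s\le\frac12$.

We treat the $\chi^2$ and Petz divergences together. For a finite nonzero positive measure $\nu$ on $[0,1]$, define $m$ on $[0,\infty)^2$ by
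\[
\frac1{m(p,q)}=\int\frac{d\nu(s)}{sp+(1-s)q}.
\]
The function $m$ is concave, homogeneous of degree one and nondecreasing in each variable. For states $\omega_1=\sum_ip_iu_iu_i^*$ and $\omega_2=\sum_jq_ju'_ju_j'^*$ in spectral form, and Hermitian $X$, put
\begin{equation}\label{eq:Gamma}
\Gamma_{\omega_1,\omega_2}(X)=\sum_{i,j}\frac{|\ip{u_i}{Xu'_j}|^2}{m(p_i,q_j)},
\end{equation}
with $0/0=0$ and $b/0=\infty$ for $b>0$. We use two standard integral representations \cite{LR,HR}.
\begin{itemize}[leftmargin=*]
\item An operator monotone decreasing $g>0$ with $g(1)=1$ and $g(1/x)=xg(x)$ equals $1/m(x,1)$ for some $\nu$. The corresponding monotone $\chi^2$-divergence \cite{Temme} is $\chi^2_g(\rho\|\sigma)=\Gamma_{\sigma,\sigma}(\rho-\sigma)$. It is a quantum $(x-1)^2$-divergence.
\item An operator convex $f\in\Pin$ equals $(x-1)^2/m(x,1)$ for some $\nu$. Its Petz divergence is $\overline D_f(\rho\|\sigma)=\Gamma_{\rho,\sigma}(\rho-\sigma)$.
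\end{itemize}
For singular states these formulas agree with the limit obtained by adding $\ve\one$ to both arguments.

\begin{definition}\label{def:alpha}
Let $\mu_1(x)=m(x,1)$, $\mu_2(x)=m(1,x)$, and
\[
H(a)=\max_{k=1,2}\ \sup_{0<x\le1}\frac{\mu_k(x)}{\mu_k(ax)},\qquad 0<a\le1.
\]
The boundary exponent is $\alpha=\lim_{a\downarrow0}\log H(a)/\log(1/a)$. The divergence is regular if $\min_k\mu_k(x)=x^{\alpha+o(1)}$ as $x\downarrow0$.
\end{definition}

Both $\alpha$ and $\gamma_f$ are Matuszewska indices \cite{BGT}. The function $H$ is monotone and submultiplicative, with $1\le H(a)\le1/a$. So $\alpha\in[0,1]$ exists and $H(a)\ge a^{-\alpha}$. Call $\beta$ \emph{admissible} if $\alpha<\beta\le1$ or $\beta=1$. For such $\beta$,
\begin{equation}\label{eq:adm}
a^\beta\mu_k(x)\lesssim\mu_k(ax),\qquad a,x\in[0,1].
\end{equation}
Regularity is automatic if $\alpha=0$. It also holds, with $\alpha=\max_k\alpha_k$, whenever $\mu_k(x)\asymp x^{\alpha_k}(1+\log\frac1x)^{b_k}$ on $(0,1]$. Thus $\bkm$, given by $g(x)=\frac{\log x}{x-1}$, is regular with $\alpha=0$. Likewise $\chi^2_{\max}$, given by $g(x)=\frac{1+x}{2x}$, is regular with $\alpha=1$.

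If $\Gamma=\Gamma_{\omega_1,\omega_2}(X)$ is finite, then for unit vectors $v$ and $k=1,2$,
\begin{equation}\label{eq:row}
\|X\|_2^2\le m(1,1)\Gamma,\qquad
\|Xv\|^2\le\mu_k(\ip v{\omega_kv})\,\Gamma.
\end{equation}
The first bound is immediate. For the second with $k=1$, note that $\sum_i\|Xu_i\|^2/\mu_1(p_i)\le\Gamma$. Cauchy-Schwarz gives $\|Xv\|^2\le\Gamma\sum_i|\ip{u_i}v|^2\mu_1(p_i)$, and $\mu_1$ is concave. The case $k=2$ is symmetric.

We close with some facts about $\cE$. Let $\delta_n$ be the maximum of $\|\cE^n(X)\|_1/\|X\|_1$ over traceless Hermitian $X\neq0$. Then $\delta_n\ge r^n$ and $\delta_n^{1/n}\to r$. Cauchy-Schwarz in the Kraus representation gives
\begin{multline}\label{eq:CS}
|\ip v{\cE^n(uu'^*)v'}|^2\\
\le\ip v{\cE^n(uu^*)v}\ip{v'}{\cE^n(u'u'^*)v'}.
\end{multline}
Suppose $r<1$, so that $\cE^n(\omega)\to\pi$ uniformly over states, and note that $\cH_0$ is invariant. For a section $V=W\ominus W'$, let $a_n(V)\le1$ be the maximum of $\Tr\cT_V^n(\omega)$ over states. Then $a_n(V)^{1/n}\to\tau_V$. We write $a_n$ when $V=\cH_0^\perp$, with $a_n=0$ if $Q=0$. Invariance of $\cH_0$, $W'$ and $W$ gives
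\begin{align}
\Tr[P_V\cE^n(\omega)]&=\Tr\cT_V^n(\omega)\le a_n(V)\Tr[P_V\omega],\label{eq:pop}\\
P_V\cE^n(Z+Z^*)P&=\cC_V^n(Z),\label{eq:coh}
\end{align}
for states $\omega$ supported on $W$ and for $Z=P_VZP$. Together with \eqref{eq:CS}, this yields $c_V^2\le\tau_V\le\tau<1$. The maps $\cT_V$ and $\cC_V$ are induced by $\cE$ on quotients of invariant operator spaces, so their nonzero eigenvalues are eigenvalues of $\cE$. Hence \eqref{eq:R} involves finitely many values, and $R$ and $\Rt$ are continuous.

\section{Upper Bounds on the Contraction Rate}\label{sec:up}
For primitive channels it suffices to compare $\DD_f$ with a binary divergence. The next lemma does so by the usual measurement and preparation arguments (compare \cite{Mat}).

\begin{lemma}\label{lem:two}
Let $T=\frac12\|\rho-\sigma\|_1$. Every quantum $f$-divergence satisfies $\DD_f(\rho\|\sigma)\ge\phi(T)$. If $\sigma\ge\lambda\one$ and $T<\lambda$, then also $\DD_f(\rho\|\sigma)\le\phi(T/\lambda)$.
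\end{lemma}

If $\cE$ is primitive and $n$ is large, all outputs of $\cE^n$ dominate $\frac12\lambda_\pi\one$. Applying the upper bound to the outputs and the lower bound to the inputs gives
\begin{equation}\label{eq:primup}
\eta_{\DD_f}(\cE^n)\le\Phi(2\delta_n/\lambda_\pi).
\end{equation}

In the rest of this section we assume only $r<1$. The next two lemmas bound a column of an output operator by a power of the population in the same direction. The first will serve for arbitrary reference states, the second for a fixed one.

\begin{lemma}\label{lem:key}
Fix $\beta\in(0,1]$ and $\theta>R(\beta)$. For all $n$, and all $u,\xi\in\cH$ and $v\in\cH_0^\perp$ of norm at most one,
\[
\|\cE^n(\xi u^*)v\|^2\lesssim\theta^n\ip v{\cE^n(uu^*)v}^\beta.
\]
\end{lemma}

\begin{lemma}\label{lem:fixed}
Fix $\beta\in(0,1]$ and $\theta>\Rt(\beta)$. For all large $n$, unit vectors $v$ and traceless Hermitian $X$,
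\[
\|\cE^n(X)v\|^2\lesssim\theta^n\ip v{\cE^n(\one)v}^\beta\|X\|_2^2.
\]
\end{lemma}

Take $n$ so large that $P\cE^n(\omega)P\ge\frac12\lambda_\pi P$ for every state $\omega$. Call an eigenvalue of $\cE^n(\omega)$ \emph{small} if it is less than $\lambda_\pi/4$. Its eigenvectors need not lie in $\cH_0^\perp$, so we extend Lemma~\ref{lem:key} to them.

\begin{lemma}\label{lem:small}
Let $v$ be a unit eigenvector of $\cE^n(\omega)$ with small eigenvalue $p$, where $\omega=\sum_ip_iu_iu_i^*$ is in spectral form.
\begin{enumerate}[leftmargin=*]
\item Every state $\psi$ satisfies $\ip v{\cE^n(\psi)v}\lesssim a_n$.
\item Put $b_i=\min\{1,p/p_i\}$, with $b_i=1$ if $p_i=0$. For $\beta,\theta$ as in Lemma~\ref{lem:key},
\[
\|\cE^n(\xi u_i^*)v\|^2\lesssim\theta^nb_i^\beta\|\xi\|^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega'=\cE^n(\omega)$ and $z=\|Pv\|^2$. The eigenvalue equation gives $(P\omega'P-p)Pv=-P\omega'Qv$. Therefore
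\begin{equation}\label{eq:z}
z\lesssim\|\omega'Qv\|^2\le\ip{Qv}{\omega'Qv}\le a_n.
\end{equation}
Item 1 follows from $\ip v{\cE^n(\psi)v}\le2z+2a_n$.

For Item 2, let $\|\xi\|=1$. Both $\ip v{\cE^n(u_iu_i^*)v}$ and $\ip v{\omega'v}$ are at most $b_i$. With $Qv$ in place of $v$, both are therefore at most $2(b_i+z)$. Lemma~\ref{lem:key} and concavity of $x^\beta$ give
\[
\|\omega'Qv\|^2\le\sum_lp_l\|\cE^n(u_lu_l^*)Qv\|^2
\lesssim\theta^n\ip{Qv}{\omega'Qv}^\beta.
\]
By \eqref{eq:z}, $z\lesssim\theta^n(b_i+z)^\beta$. If $z\le b_i$, a second use of Lemma~\ref{lem:key} yields
\[
\|\cE^n(\xi u_i^*)v\|^2\le2z+2\|\cE^n(\xi u_i^*)Qv\|^2\lesssim\theta^nb_i^\beta.
\]
If $z>b_i$, then $z^{1-\beta}\lesssim\theta^n$. In this case \eqref{eq:CS} gives $\|\cE^n(\xi u_i^*)v\|^2\le b_i\le b_i^\beta z^{1-\beta}\lesssim\theta^nb_i^\beta$.
\end{proof}

\begin{prop}\label{prop:up}
Fix an admissible $\beta$. For all large $n$,
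\begin{equation}\label{eq:up}
\Gamma_{\cE^n(\omega_1),\cE^n(\omega_2)}(\cE^n(X))\lesssim\theta^n\,\Gamma_{\omega_1,\omega_2}(X)
\end{equation}
in each of the following settings.
\begin{enumerate}[leftmargin=*]
\item $\theta>R(\beta)$ is fixed, $\omega_1,\omega_2$ are any states, and $X$ is traceless and Hermitian.
\item $\theta>\Rt(\beta)$ and $\sigma>0$ are fixed, $\rho$ is any state, $X=\rho-\sigma$, $\omega_1\in\{\rho,\sigma\}$ and $\omega_2=\sigma$.
\end{enumerate}
\end{prop}
\begin{proof}
Use the notation of \eqref{eq:Gamma}, assume $\Gamma=\Gamma_{\omega_1,\omega_2}(X)<\infty$, and put $Y=\cE^n(X)$. Let $v,v'$ be unit eigenvectors of $\cE^n(\omega_1),\cE^n(\omega_2)$ with eigenvalues $p,q$. It suffices to show
\begin{equation}\label{eq:entry}
|\ip v{Yv'}|^2\lesssim\theta^nm(p,q)\Gamma.
\end{equation}
In both settings $\delta_n^2+a_n\lesssim\theta^n$.

\emph{Neither eigenvalue is small.} Then $m(p,q)\gtrsim1$, and $\|Y\|_1^2\lesssim\delta_n^2\Gamma$ by \eqref{eq:row}.

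\emph{Both are small.} Expand $X=\sum_{i,j}X_{ij}u_iu_j'^*$, where $|X_{ij}|^2\le m(p_i,q_j)\Gamma$. Fix $i,j$ and put
\[
s=\ip v{\cE^n(u_iu_i^*)v},\qquad s'=\ip{v'}{\cE^n(u_j'u_j'^*)v'}.
\]
We have $sp_i\le p$ and $s'q_j\le q$. Also $s,s'\lesssim a_n$ by Item 1 of Lemma~\ref{lem:small}. By \eqref{eq:CS}, the squared modulus of the $(i,j)$ term of $\ip v{Yv'}$ is at most
\[
ss'm(p_i,q_j)\Gamma\le\max\{s,s'\}\,m(sp_i,s'q_j)\Gamma\lesssim a_nm(p,q)\Gamma.
\]

\emph{Exactly one is small.} Suppose it is $p$. Since $m(p,q)\ge q\mu_1(p)\gtrsim\mu_1(p)$, it suffices to show $\|Yv\|^2\lesssim\theta^n\mu_1(p)\Gamma$.

In setting 1, write $X=\sum_i(Xu_i)u_i^*$. Item 2 of Lemma~\ref{lem:small}, \eqref{eq:row} and \eqref{eq:adm} give
\[
\|Yv\|^2\lesssim\theta^n\sum_ib_i^\beta\mu_1(p_i)\Gamma
\lesssim\theta^n\sum_i\mu_1(b_ip_i)\Gamma,
\]
and $b_ip_i\le p$.

In setting 2, let $\ve_k\ge0$ be the least eigenvalue of $\omega_k$. We claim that $\|X\|_2^2\lesssim\mu_k(\ve_k)\Gamma$ for $k=1,2$. If $\ve_k\ge\lambda_\sigma/2$, this follows from the first bound in \eqref{eq:row}. Otherwise $\omega_k=\rho$, and a lowest unit eigenvector $u$ of $\rho$ has $\|Xu\|\ge\lambda_\sigma/2\gtrsim\|X\|_2$. The claim then follows from the second bound. Now put $a=\ip v{\cE^n(\one/d)v}\le1$, so that $a\ve_1\le p$. Lemma~\ref{lem:fixed} and \eqref{eq:adm} give
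\[
\|Yv\|^2\lesssim\theta^na^\beta\mu_1(\ve_1)\Gamma\lesssim\theta^n\mu_1(p)\Gamma.
\]
If $q$ is the small eigenvalue, use $v',\omega_2,\mu_2$ in place of $v,\omega_1,\mu_1$. This proves \eqref{eq:entry} in all cases.
\end{proof}

\section{Tightness of the Bounds}\label{sec:low}
The terms $r^2$ and $\tau$ in \eqref{eq:R} are detected by binary measurements.

\begin{prop}\label{prop:low}
Let $\cE$ be any channel and fix $\sigma>0$. Every quantum $f$-divergence satisfies $\eta_{\DD_f}(\cE^n,\sigma)\ge\Phi(\lambda_\sigma\delta_n)$. If $f\in\Pin$ and $r<1$, then $\eta_{\DD_f}(\cE^n,\sigma)\gtrsim\delta_n^2+a_n$.
\end{prop}
\begin{proof}
Let $X$ attain $\delta_n$, with $\|X\|_1=2$ and hence $\|X\|_\infty\le1$. For $0<t<1$, take $\rho=\sigma+t\lambda_\sigma X$. By Lemma~\ref{lem:two}, the input divergence lies in $(0,\phi(t)]$ and the output divergence is at least $\phi(t\lambda_\sigma\delta_n)$. This proves the first claim and gives the term $\delta_n^2$.

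If $Q\ne0$, take $\rho=(1-\ve)\sigma+\ve\pi$ with $\ve=\lambda_\sigma/2$. The input divergence is finite and positive by Lemma~\ref{lem:two}. Measuring $\{P,Q\}$ shows that the output divergence is at least
\[
f(1-\ve)\Tr[Q\cE^n(\sigma)]\ge f(1-\ve)\lambda_\sigma a_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prim}]
By \eqref{eq:primup} and Proposition~\ref{prop:low}, for large $n$ both constants lie between $\Phi(\lambda_\sigma\delta_n)$ and $\Phi(2\delta_n/\lambda_\pi)$. If $r=0$, then $\delta_n$ is eventually zero. Otherwise the Jordan form gives $\delta_n\asymp n^{\ell-1}r^n$. The claims follow from the definition of $\gamma_f$, and from $\Phi(s)\asymp s^2$ when $f\in\Pin$.
\end{proof}

The remaining terms in \eqref{eq:R} come from coherences.

\begin{prop}\label{prop:coh}
Let $r<1$, let $\DD$ be as in Theorem~\ref{thm:main}(a), and let $V$ be a section with $c_V>0$. Then
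\[
\eta_\DD(\cE^n)\gtrsim c_V^{2n}H(a_n(V))\ge c_V^{2n}a_n(V)^{-\alpha}.
\]
If $V$ is a top section and $\sigma>0$ is fixed, then
\[
\eta_\DD(\cE^n,\sigma)\gtrsim c_V^{2n}\big/\min_k\mu_k(a_n(V)).
\]
\end{prop}
\begin{proof}
Write $V=W\ominus W'$. Let $Z=P_VZP$ be an eigenvector of $\cC_V$ with eigenvalue of modulus $c_V$, and put $X=Z+Z^*$. Choose a unit vector $v\in V$ with $Z^*v\ne0$. By \eqref{eq:coh}, $\|\cE^n(X)v\|\gtrsim c_V^n$. In each case below, we bound the output divergence by applying \eqref{eq:row} to $v$ and then using \eqref{eq:pop}.

For the second claim, take $\rho=\sigma+\ve X>0$ with $\ve>0$ fixed. The input divergence is a finite positive constant. The output divergence is $\gtrsim c_V^{2n}/\mu_k(a_n(V))$ for both $k$.

For the first claim, define for $0<x\le1$
\[
\psi_x=\Big(1-\frac x2\Big)\frac{P_{W'}}{\dim W'}+\frac x2\,\frac{P_V}{\dim V}.
\]
If $\DD=\chi^2_g$, then $\mu_1=\mu_2$. Use the pair $(\psi_x+\ve X,\psi_x)$, with $\ve>0$ small enough that both are states. The input divergence is $\lesssim\ve^2/\mu_1(x)$. The output divergence is $\gtrsim\ve^2c_V^{2n}/\mu_1(xa_n(V))$.

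If $\DD=\overline D_f$, fix $\ve>0$ such that $\psi_1\pm\ve X$ are positive definite on $W$. Both pairs $(\psi_x,\psi_1\pm\ve X)$ have positive divergence $\lesssim1/\mu_1(x)$. By the triangle inequality, one sign satisfies
\[
\|\cE^n(\psi_x-\psi_1\mp\ve X)v\|\ge\ve\|\cE^n(X)v\|.
\]
For that sign the output divergence is $\gtrsim c_V^{2n}/\mu_1(xa_n(V))$. Exchanging the two arguments gives the same bounds with $\mu_2$. Taking the supremum over $x$ proves the claim for both families.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $r=1$ and for case (a)]
If $r=1$, then $\delta_n=1$. By Proposition~\ref{prop:low}, all the constants in the theorem lie in $[\Phi(\lambda_\sigma),1]$, so all rates equal $1$.

Let $r<1$. The upper bounds follow from Proposition~\ref{prop:up}: let $\theta$ decrease to $R(\beta)$ or $\Rt(\beta)$, and then let $\beta\to\alpha$ through admissible values. The lower bounds follow by taking $n$-th roots in Propositions~\ref{prop:low} and~\ref{prop:coh}. Regularity is used only to obtain $\min_k\mu_k(a_n(V))^{1/n}\to\tau_V^\alpha$.
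\end{proof}

\section{Application to Further Quantum $f$-Divergences}\label{sec:app}
We first recall the two remaining families. Put $e_x(\rho\|\sigma)=\Tr(\rho-x\sigma)_+$ for $x\ge1$ and $e_x(\rho\|\sigma)=\Tr(x\sigma-\rho)_+$ for $0\le x\le1$, with no condition on supports. This function is at most $1$. It is convex and nondecreasing on $[0,1]$, and nonincreasing on $[1,\infty)$. After a change of variables, the HT divergence \cite{HT} is
\begin{equation}\label{eq:HT}
D_f(\rho\|\sigma)=\int_0^\infty f''(x)\,e_x(\rho\|\sigma)\,dx,
\end{equation}
and it satisfies $D_{(x-1)^2}=\bkm$ \cite{HT}. The Matsumoto divergence \cite{Mat} is
\[
\widehat D_f(\rho\|\sigma)=\Tr[\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2})],
\]
extended to singular states by adding $\ve\one$ to both and letting $\ve\downarrow0$. It satisfies $\widehat D_{(x-1)^2}=\chi^2_{\max}$.

For $\rho\ll\sigma$, the value of either divergence at $(\sigma+t(\rho-\sigma),\sigma)$ is $\frac12f''(1)t^2\chi^2(\rho\|\sigma)+o(t^2)$. Here $\chi^2$ is $\bkm$ for $D_f$ and $\chi^2_{\max}$ for $\widehat D_f$ \cite{HT,Mat}. As in \cite{HT,TTG}, letting $t\to0$ at the input and the output gives, for every channel $\cN$ and state $\sigma$,
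\begin{equation}\label{eq:local}
\begin{aligned}
\eta_{D_f}(\cN,\sigma)&\ge\eta_{\bkm}(\cN,\sigma),\\
\eta_{\widehat D_f}(\cN,\sigma)&\ge\eta_{\chi^2_{\max}}(\cN,\sigma).
\end{aligned}
\end{equation}
We need converses that remain valid as $\cN(\sigma)$ becomes singular.

\begin{prop}\label{prop:comp}
Fix $f\in\Pin$, a quantum $f$-divergence $\DD_f$, and $\sigma>0$. With constants independent of the channel $\cN$,
\begin{enumerate}[leftmargin=*]
\item $\eta_{\DD_f}(\cN,\sigma)\lesssim\eta_{\chi^2_{\max}}(\cN,\sigma)$;
\item $\eta_{D_f}(\cN,\sigma)\lesssim\eta_{\bkm}(\cN,\sigma)$;
\item $\eta_{D_f}(\cN)\lesssim\eta_{\bkm}(\cN)$.
\end{enumerate}
\end{prop}

For operator convex $f$, the two sides of Item 3 are known to be equal \cite{HT}.

\begin{proof}
Let $\DD_f(\rho\|\sigma)<\infty$, and let $\ve\in[0,1]$ be maximal with $\ve\sigma\le\rho$. Some unit vector $u$ has $\ip u{\rho u}=\ve\ip u{\sigma u}$. Measuring $uu^*$ gives $\DD_f(\rho\|\sigma)\ge\lambda_\sigma f(\ve)$. Since $\chi^2_g(\rho\|\sigma)\lesssim\|\rho-\sigma\|_1^2\le4$, this and Lemma~\ref{lem:two} imply
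\begin{equation}\label{eq:in}
(1+f(\ve))\,\chi^2_g(\rho\|\sigma)\lesssim\DD_f(\rho\|\sigma).
\end{equation}
Denote outputs of $\cN$ by primes, so that $\ve\sigma'\le\rho'\le\sigma'/\lambda_\sigma$.

\emph{Item 1.} We use Matsumoto's reverse test \cite{Mat}. On the support of $\sigma'$, write $\sigma'^{-1/2}\rho'\sigma'^{-1/2}=\sum_kx_kE_k$ in spectral form, and put $q_k=\Tr[\sigma'E_k]$. Preparing $\sigma'^{1/2}E_k\sigma'^{1/2}/q_k$ from the letter $k$ maps $(x_kq_k)_k$ to $\rho'$ and $(q_k)_k$ to $\sigma'$. On $[\ve,1/\lambda_\sigma]$ we have $f(x)\lesssim(1+f(\ve))(x-1)^2$. Hence
\[
\DD_f(\rho'\|\sigma')\le\sum_kq_kf(x_k)\lesssim(1+f(\ve))\chi^2_{\max}(\rho'\|\sigma'),
\]
and \eqref{eq:in} finishes the argument.

\emph{Item 2.} Put $e'_x=e_x(\rho'\|\sigma')$ and $\chi'=\bkm(\rho'\|\sigma')=2\int e'_x\,dx$. The function $e'_x$ vanishes outside $[\ve,1/\lambda_\sigma]$. Thus the range $x\ge\frac12$ contributes $\lesssim\chi'$ to $D_f(\rho'\|\sigma')$. For $\ve\le x\le\frac12$, convexity and monotonicity give
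\[
e'_x\le4(x-\ve)e'_{3/4}\le8(x-\ve)\chi'.
\]
Since $\int_\ve^1(x-\ve)f''(x)\,dx=f(\ve)$, we obtain $D_f(\rho'\|\sigma')\lesssim(1+f(\ve))\chi'$. Now apply \eqref{eq:in} to $D_f$.

\emph{Item 3.} Here $\rho$ and $\sigma$ are arbitrary. Put $\eta=\eta_{\bkm}(\cN)$ and $e_x=e_x(\rho\|\sigma)$. A change of variables in \eqref{eq:HT} gives
\[
\Lambda(\rho,\sigma):=\bkm\Big(\rho\,\Big\|\,\frac{\rho+\sigma}2\Big)=4\int_0^\infty\frac{e_x\,dx}{(1+x)^3}\le2.
\]
As $f''$ is positive near $1$ and $e_x$ is monotone on each side of $1$, we have $\Lambda\lesssim D_f$. So the range $\frac12\le x\le2$ contributes
\[
\lesssim\Lambda(\rho',\sigma')\le\eta\Lambda(\rho,\sigma)\lesssim\eta D_f(\rho\|\sigma)
\]
to $D_f(\rho'\|\sigma')$. For $x\ge2$ we use the Jordan decomposition, as in \cite{HRF}. There are states $\psi,\varphi$ with
\[
\rho-x\sigma=e_x\psi-(e_x+x-1)\varphi\le e_x(\psi-2\varphi).
\]
Therefore $e'_x\le e_x\,e_2(\psi'\|\varphi')\lesssim e_x\Lambda(\psi',\varphi')\le2\eta e_x$. The range $x\le\frac12$ follows from $e_x(\rho\|\sigma)=xe_{1/x}(\sigma\|\rho)$. Integrating against $f''$ completes the proof.
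\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Let $r<1$. Case (a) applies to $\bkm$ and $\chi^2_{\max}$. Hence \eqref{eq:local} and Proposition~\ref{prop:comp} prove case (b), and all of case (c) except the upper bound in \eqref{eq:main1}. For that bound, the integral representation of $f$ gives
\[
\widehat D_f(\rho\|\sigma)=\int\Tr[X\omega_s^{-1}X]\,d\nu(s),
\]
where $X=\rho-\sigma$ and $\omega_s=s\rho+(1-s)\sigma$. The integrand is $\Gamma_{\omega_s,\omega_s}(X)$ for the kernel of $\chi^2_{\max}$. In this form the identity extends to singular states by monotone convergence. Apply setting 1 of Proposition~\ref{prop:up}, with $\beta=1$, under the integral.

The last assertion follows from Proposition~\ref{prop:low} and Item 1 of Proposition~\ref{prop:comp}, because $\Rt(0)=\max\{r^2,\tau\}$.
\end{proof}

We conclude with three illustrations.

\emph{Equality in \eqref{eq:TTG}.} The right side of \eqref{eq:TTG} is the squared norm of $\cE$ on traceless Hermitian operators, for the inner product defined by $\chi^2_g$ at $\pi$. By Theorem~\ref{thm:prim}, equality holds if and only if this norm is $r$. In particular, $g$-detailed balance, which makes $\cE$ self-adjoint, suffices without any locality condition. The gap can also be maximal. The primitive two-qubit channel $\rho\mapsto\Tr_1[\rho]\otimes\one/2$ has $r=0$, while the right side is $1$ for every $g$.

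\emph{Dependence on the divergence.} Amplitude damping with survival probability $\tau\in(0,1)$ has one section, with $c_V=r=\sqrt\tau$. So $R(\alpha)=\Rt(\alpha)=\tau^{1-\alpha}$. For $1<s\le2$ and $f(x)=x^s-1-s(x-1)$, the Petz divergence has $\mu_1\asymp1$ and $\mu_2(x)\asymp x^{s-1}$. The HT, Petz and Matsumoto extensions of this one classical divergence thus have rates $\tau$, $\tau^{2-s}$ and $1$, respectively.

\emph{Fixed and worst-case references.} For $0<a<b<1$, consider the qutrit channel with Kraus operators
\begin{gather*}
|0\rangle\langle0|+\sqrt a\,|1\rangle\langle1|,\qquad\sqrt{1-a}\,|0\rangle\langle1|,\\
\sqrt b\,|2\rangle\langle2|,\qquad\sqrt{1-b}\,|1\rangle\langle2|.
\end{gather*}
Its sections are spanned by $\{|1\rangle\}$, $\{|2\rangle\}$ and $\{|1\rangle,|2\rangle\}$. Their pairs $(\tau_V,c_V^2)$ are $(a,a)$, $(b,0)$ and $(b,a)$, and only the last two are top sections. Since $r^2<b$,
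\[
R(\alpha)=\max\{b,a^{1-\alpha}\},\qquad\Rt(\alpha)=\max\{b,ab^{-\alpha}\}.
\]
For the Matsumoto divergences, the SDPI constant at each full-rank reference decays exponentially, although the input-independent rate is $1$.

\appendix
It remains to prove Lemmas~\ref{lem:two}, \ref{lem:key} and~\ref{lem:fixed}.

\begin{proof}[Proof of Lemma~\ref{lem:two}]
The classical $f$-divergence of $(\frac{1+t}2,\frac{1-t}2)$ from $(\frac12,\frac12)$ is $\phi(t)$. Assume $X=\rho-\sigma\ne0$, and let $\Pi$ project onto its positive part. The operator $E=\frac12(\one+\Pi-\Tr[\Pi\sigma]\one)$ satisfies $0\le E\le\one$, $\Tr[E\sigma]=\frac12$ and $\Tr[E\rho]=\frac{1+T}2$. Measuring it gives the lower bound.

For the upper bound, put $t=T/\lambda$. Since $\|X\|_\infty\le T$, the operators $\sigma\pm X/t$ are states. The channel preparing them from two letters maps $(\frac{1+t}2,\frac{1-t}2)$ to $\rho$ and $(\frac12,\frac12)$ to $\sigma$.
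\end{proof}

For Lemma~\ref{lem:key} we need some notation. Given a family of matrices $B=(B_i)_{i\in I}$ and a word $w\in I^n$, put $B_w=B_{w_n}\cdots B_{w_1}$ and
\[
[B]_n\,x=\sum_{w\in I^n}B_wx\otimes|w\rangle.
\]
An operator $S$ on $\ell^2(I^n)$ acts on the second factor in $S[B]_n$. Let $\cV_n(B)\subseteq\ell^2(I^n)$ be the span of the functions $w\mapsto\ip y{B_wx}$, and let $\Pi^B_n$ be its orthogonal projection. Call $B$ primitive if it is a Kraus family of a primitive channel. We use two known results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Suppose $B$ has no nontrivial common invariant subspace, and $Z\mapsto\sum_iB_iZB_i^*$ has spectral radius $t>0$. Then for some $h\ge1$, and hence for all its multiples, $(t^{-h/2}B_w)_{w\in I^h}$ is simultaneously similar to a direct sum of primitive families. This is the Perron-Frobenius normalization followed by the periodic decomposition \cite{EHK,PVWC}.
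\item Let $B,B'$ be primitive and $\mathcal M(Z)=\sum_iB_iZB_i'^*$. Either $\mathcal M$ has spectral radius less than $1$, or $B'_i=\zeta U^*B_iU$ for all $i$, with $U$ unitary and $|\zeta|=1$ \cite[Lemma 2]{GK}.
\end{enumerate}
Let $B$ be primitive with fixed state $\omega$. The Gram matrix of the matrix entries of $B_w$, viewed as functions of $w\in I^n$, converges to $\omega\otimes\one>0$ up to transposition. For any family $B'$, their inner products with the entries of $B'_w$ are matrix entries of $\mathcal M^n$. Hence, for large $n$,
\begin{equation}\label{eq:angle}
\|\Pi_n^B[B']_n\|\lesssim\|\mathcal M^n\|.
\end{equation}
If $B'$ is also primitive, the same reasoning gives $\|\Pi_n^B\Pi_n^{B'}\|\lesssim\|\mathcal M^n\|$. By (F2), the spaces $\cV_n(B)$ and $\cV_n(B')$ are then either equal for all $n$ or asymptotically orthogonal.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $A_i$ and $C_i$ be the compressions of $K_i$ to $\cH_0$ and $\cH_0^\perp$. For a unit vector $e$ and $w\in I^n$, put
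\[
F(w)=\ip v{K_wu}=\ip v{C_wQu},\qquad G(w)=\ip e{K_w\xi}.
\]
Then $\ip e{\cE^n(\xi u^*)v}=\ip FG$ and $\ip v{\cE^n(uu^*)v}=\|F\|^2$. We must show
\begin{equation}\label{eq:goal}
|\ip FG|\lesssim\theta^{n/2}\|F\|^\beta.
\end{equation}
As $\|F\|,\|G\|\le1$, it suffices to consider large $n$.

\emph{Step 1: irreducible blocks.} Choose a maximal chain of invariant subspaces from $\cH_0$ to $\cH$. The operators $K_i$ and $C_i$ are block triangular for this chain. Let $C_i^\circ$ be the block diagonal part of $C_i$, so that the block diagonal part of $K_i$ is $A_i\oplus C_i^\circ$. Each block of $C^\circ$ acts irreducibly on a section $V$. A block with $\tau_V=0$ vanishes on all long words. If every block is of this kind, then $F=0$ for large $n$ and we are done.

Otherwise apply (F1), with a common $h$, to the blocks with $\tau_V>0$. This gives primitive families $B^1,\dots,B^M$ over the alphabet $I^h$. Let $t_j$ and $c_j$ be the values of $\tau_V$ and $c_V$ for the section from which $B^j$ arises. Order the families so that $t_1\ge\dots\ge t_M$. The map $\mathcal M$ formed from $B^j$ and $(A_w)_{w\in I^h}$ is similar to a direct summand of $t_j^{-h/2}\cC_V^h$. Its spectral radius is therefore at most $(c_j/\sqrt{t_j})^h$.

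\emph{Step 2: projections on words of length $L$.} Let $L$ be a large multiple of $h$. Put $\cV^j=\cV_{L/h}(B^j)\subseteq\ell^2(I^L)$, with projection $\Pi^j$. For $1\le j\le M$, let $S_j$ be the projection onto
\[
(\cV^1+\dots+\cV^j)\ominus(\cV^1+\dots+\cV^{j-1}),
\]
and let $S_0=\one-\sum_{j\ge1}S_j$. Then $S_0[C^\circ]_L=0$. For $j\ge1$, the projection $S_j$ annihilates $\cV^b$ for all $b<j$. Hence
\[
\|S_j[C^\circ]_L\|\le y_j:=\kappa\,t_j^{L/2},
\]
where $\kappa>0$ depends only on the similarities in (F1).

The distinct spaces among the $\cV^b$ are asymptotically orthogonal. For large $L$, the union of orthonormal bases of these spaces therefore has Gram matrix at least $\frac12\one$. It follows that $S_j\le2\sum_{b\le j}\Pi^b$, and \eqref{eq:angle} gives
\[
\limsup_{L}\|S_j[A]_L\|^{2/L}\le\max_{b\le j}\,c_b^2/t_b.
\]
Put $x_j=\max\{y_j,\|S_j[A]_L\|\}$. Since $t_j\le t_b$ for $b\le j$,
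\[
\limsup_L\,(x_jy_j^{1-\beta})^{2/L}\le\max\Big\{t_j^{2-\beta},\ \max_{b\le j}\frac{c_b^2}{t_b^{\beta}}\Big\}\le R(\beta).
\]
Choose $\vartheta$ with $R(\beta)<\vartheta<\theta$, and fix $L$ so large that the preceding statements hold and
\begin{equation}\label{eq:block}
\sum_{j=1}^Mx_jy_j^{1-\beta}\le\vartheta^{L/2}.
\end{equation}
From now on constants may depend on $L$.

\emph{Step 3: long words.} Write $n=NL+n_0$ with $0\le n_0<L$. For $\mathbf j\in\{0,\dots,M\}^N$, put
\[
S_{\mathbf j}=S_{j_1}\otimes\dots\otimes S_{j_N}\otimes\one.
\]
These orthogonal projections sum to the identity on $\ell^2(I^n)$. The map $S_{\mathbf j}[C]_n$ is the composition of the maps $S_{j_k}[C]_L$, followed by the contraction $[C]_{n_0}$.

Split each $[C]_L$ into $[C^\circ]_L$ and a strictly block triangular remainder, and expand the composition. Every term with at least $d$ remainders vanishes, so at most $(N+1)^d$ terms survive. Since $S_0[C^\circ]_L=0$, we have $S_{\mathbf j}F=0$ unless $\mathbf j$ has fewer than $d$ zeros.

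Fix such a $\mathbf j$. In each surviving term, the $k$-th factor has norm at most $y_{j_k}$, except at fewer than $2d$ positions where $j_k=0$ or a remainder occurs. The exceptional factors have bounded norm, and the $y_j$ are fixed positive numbers. Hence
\[
\|S_{\mathbf j}F\|\lesssim(N+1)^d\prod_{k:\,j_k\ne0}y_{j_k}.
\]
For the same $\mathbf j$, expanding $[K]_L$ about $[A\oplus C^\circ]_L$ gives
\[
\|S_{\mathbf j}G\|\lesssim(N+1)^d\prod_{k:\,j_k\ne0}x_{j_k}.
\]
Finally, $\|S_{\mathbf j}F\|\le\|F\|^\beta\|S_{\mathbf j}F\|^{1-\beta}$. Summing over the $\mathbf j$ with fewer than $d$ zeros and using \eqref{eq:block}, we find
\begin{align*}
|\ip FG|&\le\sum_{\mathbf j}\|S_{\mathbf j}F\|\,\|S_{\mathbf j}G\|\\
&\lesssim(N+1)^{2d}\|F\|^\beta\sum_{\mathbf j}\prod_{k:\,j_k\ne0}x_{j_k}y_{j_k}^{1-\beta}\\
&\lesssim(N+1)^{3d}\,\vartheta^{n/2}\|F\|^\beta.
\end{align*}
Since $\vartheta<\theta$, this proves \eqref{eq:goal}.
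\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
We construct a decreasing chain of subspaces invariant under all $K_i^*$. Start with $U_0=\cH$, $t_0=1$, $Z_0=\pi$ and $U_1=\cH_0^\perp$. Suppose $U_j$ is a top section with $t_j:=\tau_{U_j}>0$. The spectral radius of a positive map has a positive semidefinite eigenvector \cite{EHK}. So there is a nonzero $Z_j$ with $0\le Z_j\le P_{U_j}$ and $\cT_{U_j}(Z_j)=t_jZ_j$.

Put $U_{j+1}=U_j\cap\ker Z_j$, a proper subspace of $U_j$. For $v\in U_{j+1}$,
\[
\sum_i\ip{K_i^*v}{Z_jK_i^*v}=t_j\ip v{Z_jv}=0.
\]
Thus $U_{j+1}$ is invariant under all $K_i^*$, and so it is zero or a top section. Stop at the first $J\ge1$ with $U_J=0$ or $\tau_{U_J}=0$. Then $K_w^*$ vanishes on $U_J$ for all long words $w$.

For $j<J$, let $P_j$ project onto $U_j\ominus U_{j+1}$. Define the seminorm $|v|_n=\ip v{\cE^n(\one)v}^{1/2}$. For $v\in U_j$ and $n\ge1$,
\[
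t_j^{n/2}\|P_jv\|\lesssim|v|_n\lesssim n^{d^2}t_j^{n/2}\|v\|.
\]
The lower bound follows from $\one\ge Z_j$. The upper bound is clear for $j=0$. For $j\ge1$ it follows from $|v|_n^2=\ip v{\cT_{U_j}^n(\one)v}$ and the Jordan form.

Apply the upper bound to $P_jv$ and then the lower bound to $v$. This gives $|v-P_jv|_n\lesssim n^{d^2}|v|_n$, where $v-P_jv\in U_{j+1}$. By induction along the chain, every $v\in\cH$ satisfies
\begin{equation}\label{eq:flag}
\|P_jv\|\lesssim n^{d^3}t_j^{-n/2}|v|_n,\qquad 0\le j<J.
\end{equation}

Put $Y=\cE^n(X)$. For $1\le j<J$, the block $P_{U_j}Y$ is obtained from $P_{U_j}X$ by iterating
\[
Z\mapsto\sum_iP_{U_j}K_iP_{U_j}\,Z\,K_i^*.
\]
This map is triangular for the splitting $Z=ZP+ZQ$. One diagonal block is $\cC_{U_j}$. The other has spectral radius at most $\sqrt{t_j\tau}$, by \eqref{eq:CS}. So the spectral radius $s_j$ of the map satisfies $s_j^2t_j^{-\beta}\le\Rt(\beta)$. The same inequality holds for $s_0:=r$.

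For each fixed $\ve>0$ and all $j<J$, we thus have $\|YP_j\|_\infty\lesssim(s_j+\ve)^n\|X\|_2$, where the case $j=0$ uses $\Tr X=0$. For large $n$ the operator $Y$ vanishes on $U_J$. If $\|v\|=1$, then \eqref{eq:flag} gives
\begin{align*}
\|Yv\|&\le\sum_{j<J}\|YP_j\|_\infty\|P_jv\|^\beta\\
&\lesssim n^{d^3}|v|_n^\beta\,\|X\|_2\sum_{j<J}\big((s_j+\ve)t_j^{-\beta/2}\big)^n.
\end{align*}
For small $\ve$, every base in the last sum is less than $\sqrt\theta$. This proves the lemma.
\end{proof}

\end{document}
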